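# Sharp error rates for linear quadratic mean-field game-teams under own-state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mixed game-team of Huang, Qiu, Wang and Wu, two large coalitions put weights $\alpha$ and $\beta$ on each other's costs, and a consistency condition (CC) selects a mean field. We ask how small the per-capita Nash error can be when each agent observes only its own state and a coalition may deviate with full information. We treat the scalar model with coupled dynamics, nondegenerate noise and deterministic initial states. The feedback may be nonlinear and have memory, subject to bounded per-capita energy.

Suppose that $\alpha\beta\ne1$ and that some tracking error of the CC solution is not identically zero. For $\alpha,\beta>0$, the least error with which the CC mean field can be realized has exact order $N^{-1/2}$. For $\alpha,\beta<0$ and $\alpha\beta<1$, it does not tend to zero. For positive weights, $N^{-1/2}$ is also a threshold: a dense set of mean paths can be realized at this rate, while any faster rate forces a different consistency equation. In one example the latter equation has no solution, so no bounded-energy design improves the exponent.

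## 1 Introduction

Mean-field methods are used in large-scale systems to obtain strategies that each agent can run on local data. They were developed for competing agents [8, 13] and for cooperating agents [9]. Huang, Qiu, Wang and Wu [7] combine the two settings through a coalition matrix. Each of two coalitions minimizes its own social cost plus a multiple, $\alpha$ or $\beta$, of the other's. Their main theorem states a per-capita Nash error $O(N^{-1/2}+\epsilon_N)$, where $\epsilon_N$ is the error in the population proportions.

Other results suggest that this exponent is not optimal. Linear quadratic (LQ) games have decentralized $O(1/N)$-equilibria against individual deviations [10]. LQ games among teams have $O(1/N)$-equilibria when the mean field is observed [19]. For further work on games among teams, see [6, 15] for shared mean fields and [14] for decentralized information. Cohen [5] finds sharp scales for coalitional gains when outsiders keep their control processes fixed. We know of no earlier lower bound for game-teams that covers all own-state feedback laws.

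Such laws matter for a practical reason. The decentralized class of [7] consists of controls adapted to an agent's own noise, and the performance proof freezes the opponent's control processes. The design, however, is presented as a feedback of realized states. When the dynamics are coupled, an agent that sees only its own state cannot separate its noise from the population average. It therefore reacts whenever a whole coalition deviates. Our results concern this feedback implementation. They do not contradict estimates in which the opponent's processes are frozen.

There is also a mathematical reason. It is classical that open-loop and feedback equilibria differ [2], but this only shows that one particular feedback fails. A lower bound must also exclude laws that signal through the population average or impose huge penalties on rare events. We show that such laws do change the answer.

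For the scalar model of Section 2, with full-information deviations and bounded energy, the contributions are as follows.

1. For $\alpha,\beta>0$, we identify a feedback consistency equation $G=0$. A mean field that violates it forces an error of order at least $N^{-1/2}$.
2. For the same weights, an audit protocol attains $O(N^{-1/2})$ for every smooth mean field whose mean control vanishes at the horizon.
3. The CC mean field violates $G=0$ unless $\alpha\beta=1$ or its tracking errors vanish. Apart from these cases, its optimal error has order $N^{-1/2}$ if $\alpha,\beta>0$, and stays bounded away from zero if $\alpha,\beta<0$ and $\alpha\beta<1$.
4. In an example with convex costs and a uniquely solvable CC, the optimal error has order $N^{-1/2}$ even when no mean field is prescribed.

Several ingredients have precedents. Rare audits with large fines appear in [3, 4], and signalling by control in [17]. Lemma 3.3 combines the idea that nearly independent observers can agree only on nearly constant quantities [18] with an entropy comparison in the spirit of [12]. Likelihood-ratio bounds on incentives are used in [16]. Our assignment of a rare event to one coalition adapts the argument of Alon et al. [1].

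Section 2 sets up the problem, and Section 3 expands the costs. Section 4 gives the designs and Section 5 the main theorems. Section 6 concludes. Three proofs are placed in the appendices.

## 2 Problem formulation

### 2.1 Preliminary

The norm and inner product of $L^2(0,T)$, scalar or vector valued, are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The norm on $(0,t)$ is $\|\cdot\|_t$. Constants $c,C>0$ may depend on the data, on a fixed target and on an energy bound. They do not otherwise depend on the strategies, nor on $N$, which is always taken large.

We use two standard facts. Consider an SDE with a deterministic initial state, a constant invertible diffusion matrix $\sigma$, and a progressively measurable drift bounded by
$$b(t)+b_0\sup_{s\le t}|x(s)|,\qquad b\in L^2(0,T).\tag{1}$$
First, it has a weak solution that is unique in law and has finite moments. Every martingale of the state filtration is a stochastic integral against the driving Brownian motion. This follows from Girsanov's theorem and Beneš's criterion [11, Chapters 3 and 5].

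Second, two such laws whose drifts differ by $\beta_0$ have relative entropy $H(\mathbb P|\mathbb Q)=\frac12\mathbb E_{\mathbb P}\|\sigma^{-1}\beta_0\|^2$. For bounded $f$,
$$\mathbb E_{\mathbb P}f\le H(\mathbb P|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f.\tag{2}$$

### 2.2 Mixed game-team with own-state information

The $N$ agents form coalitions $\mathcal I_1,\mathcal I_2$ of sizes $N_k=\pi_k^NN$. For $i\in\mathcal I_k$,
$$dx_i=(A_kx_i+u_i+F_kx^{(N)})dt+\sigma_kdW_i,\qquad x_i(0)=\xi_k,\tag{3}$$
$$\mathcal J_i=\tfrac12\mathbb E\big[Q_k\|x_i-\Gamma_kx^{(N)}\|^2+R_k\|u_i\|^2\big],\qquad x^{(N)}=\frac1N\sum_ix_i .$$
Coalition $k$ minimizes
$$J_k=\frac1N\sum_{l=1}^2c_{kl}\sum_{i\in\mathcal I_l}\mathcal J_i,\qquad (c_{kl})=\begin{pmatrix}1&\alpha\\ \beta&1\end{pmatrix}.$$
This is the scalar case of [7], with a nonzero control coefficient absorbed into $R_k$. The following assumptions hold throughout.

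**(H1)** $A_k,\Gamma_k,\xi_k\in\mathbb R$, $\;Q_k,R_k,\sigma_k>0$, and $F_k\ne0$.

**(H2)** $\epsilon_N:=\max_k|\pi_k^N-\pi_k|\to0$, where $\pi_1,\pi_2>0$.

For quantities indexed by agents, a bar denotes a coalition average. Thus $\bar x=(\bar x_1,\bar x_2)$.

A *play* is a weak solution of (3) with progressively measurable controls and $\mathbb E\|u\|^2<\infty$. An *own-state profile* $\phi$ prescribes $u_i(t)=\phi_i(t,x_i)$, where $\phi_i$ is a progressively measurable functional of the path $x_i$ obeying a bound (1). That bound may depend on $N$ in any way, and no symmetry or continuity is assumed. We take the resulting play on path space and call its law $\mathbb P$.

A *$k$-deviation* is any play in which $u_j=\phi_j(\cdot,x_j)$ for all $j\notin\mathcal I_k$. The deviating coalition is thus centralized, as in the usual benchmark for social optima [9]. Writing $J_k'$ for its cost, put
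$$\operatorname{gap}(\phi)=\max_k\ \sup_{k\text{-deviations}}\big(J_k(\phi)-J_k'\big).$$

### 2.3 Targets and the reduced game

Let $K_k$ solve
$$\dot K_k=K_k^2-2A_kK_k-Q_k/R_k,\qquad K_k(T)=0 .$$
Then $K_k>0$ on $[0,T)$. A *target* is a function $w\in L^2(0,T;\mathbb R^2)$. It is *regular* if it is smooth and $w(T)=0$. Its mean path $m=m[w]$ solves
$$\dot m_k=(A_k-K_k)m_k+F_k\,\pi\cdot m+w_k,\qquad m(0)=\xi .$$
The map $w\mapsto m[w]$ is an affine bijection onto the $H^1$ paths starting at $\xi$. Its linear part $\mathcal S$ is a Volterra operator with smooth kernel. Define
$$\mathcal L_l(m,w)=\frac{\pi_l}2\big(Q_l\|m_l-\Gamma_l\,\pi\cdot m\|^2+R_l\|w_l-K_lm_l\|^2\big),$$
$$\Pi_k(w)=\sum_lc_{kl}\mathcal L_l(m[w],w),\qquad G_k(w)=\nabla_{w_k}\Pi_k(w),\qquad G=(G_1,G_2).$$
A superscript $N$ means that $\pi^N$ replaces $\pi$. The map $G$ is continuous and affine, and
$$\|G^N(w)-G(w)\|\le C\epsilon_N(1+\|w\|).$$

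A sequence $(\phi^N)$ of own-state profiles has *bounded energy* if $\sup_NN^{-1}\sum_i\mathbb E\|u_i\|^2<\infty$. It *realizes* $w$ if it has bounded energy and $\|\bar x-m[w]\|\to0$ in probability.

**Problem 2.1.** Find the best order of $\operatorname{gap}(\phi^N)$ among sequences realizing a given target.

## 3 Variation analysis

### 3.1 Cost decomposition

Fix a play and a target $w$. For $i\in\mathcal I_k$ put $v_i=u_i+K_kx_i$. Let $h=\bar v-w$ and
$$D_l=\frac1N\sum_{i\in\mathcal I_l}\|v_i-\bar v_l\|^2,\qquad V_l=\frac1N\sum_{i\in\mathcal I_l}\|v_i-w_l\|^2=\pi_l^N\|h_l\|^2+D_l .$$
Write $V=V_1+V_2$. Averaging (3) gives
$$y:=\bar x-m^N[w]=\mathcal S^Nh+n.\tag{4}$$
Here $n$ is a fixed linear functional of $(\bar W_1,\bar W_2)$, with $\mathbb En=0$ and $\mathbb E\sup_t|n|^2\le C/N$. Set
$$\Phi_l=\mathcal L_l^N(y,h)+\tfrac12R_lD_l,\qquad \Psi_k=\sum_lc_{kl}\Phi_l .$$

**Lemma 3.1.** There are constants $\gamma_k^N$, independent of the play and of $w$, such that
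$$\hat J_k:=J_k-\gamma_k^N-\Pi_k^N(w)=\langle\nabla\Pi_k^N(w),\mathbb Eh\rangle+\mathbb E\Psi_k.\tag{5}$$
If $\alpha,\beta>0$, then $\Psi_k\ge0$ and, for some $c_0>0$,
$$c_0V-C\|n\|^2\le\Psi_k\le C(V+\|n\|^2).\tag{6}$$

*Proof.* The cost of coalition $l$ splits into the cost of its averages and the cost of the differences $\tilde x_i=x_i-\bar x_l$ and $\tilde u_i=u_i-\bar u_l$. These satisfy
$$d\tilde x_i=(A_l\tilde x_i+\tilde u_i)dt+\sigma_ld(W_i-\bar W_l).$$
Itô's formula for $R_lK_l\tilde x_i^2$ gives
$$\mathbb E\big[Q_l\|\tilde x_i\|^2+R_l\|\tilde u_i\|^2\big]=R_l\mathbb E\|v_i-\bar v_l\|^2+R_l\sigma_l^2(1-N_l^{-1})\int_0^TK_l\,dt .$$
Hence $N^{-1}\sum_{\mathcal I_l}\mathcal J_i$ equals $\mathbb E\mathcal L_l^N(\bar x,\bar v)+\frac12R_l\mathbb ED_l$ plus a constant. Expand the quadratic form $\mathcal L_l^N$ around $(m^N[w],w)$ and use $\mathbb Ey=\mathcal S^N\mathbb Eh$. This proves (5).

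For positive weights, $\Psi_k\ge c(\|h-K\mathcal S^Nh-Kn\|^2+D_1+D_2)$, where $K=\operatorname{diag}(K_1,K_2)$. The Volterra operator $I-K\mathcal S^N$ has a uniformly bounded inverse, which gives the lower bound in (6). The upper bound follows from (4). ∎

### 3.2 Agreement within a coalition

**Lemma 3.2.** Every own-state profile satisfies $\frac12R_k\mathbb ED_k\le\operatorname{gap}(\phi)$.

*Proof.* On the same probability space, for $i\in\mathcal I_k$ solve
$$d\tilde x_i'=(A_k-K_k)\tilde x_i'dt+\sigma_kd(W_i-\bar W_k),\qquad \tilde x_i'(0)=0 .$$
Put $x_i'=\bar x_k+\tilde x_i'$ and $u_i'=-K_kx_i'+\bar v_k$. Then (3) holds and $\bar x_k'=\bar x_k$, so the other coalition's states and controls are unchanged. This is a $k$-deviation. Its only effect in (5) is to replace $D_k$ by zero. ∎

The members of a coalition must therefore nearly agree on $v_i$, although each has only its own observation. The next lemma shows that what they agree on is nearly deterministic. Let $\mathbb Q^w$ be the law obtained from $\phi$ by replacing $x^{(N)}$ in (3) with $z=\pi^N\cdot m^N[w]$. The states are independent under $\mathbb Q^w$.

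**Lemma 3.3.** For an own-state profile put $\eta=\operatorname{gap}(\phi)+1/N$. There is a target $w$ such that
$$\mathbb E\big[\|\bar v-w\|\wedge1\big]\le C\eta,\qquad \frac1N\sum_k\sum_{i\in\mathcal I_k}\mathbb E_{\mathbb Q^w}\big[\|v_i-w_k\|\wedge1\big]\le C\sqrt\eta .\tag{7}$$

The proof is in Appendix A. It is essential that the first bound is linear in $\eta$.

## 4 Distributed design

### 4.1 Affine feedback and the consistency condition

The *affine profile* of $w$ is $u_i=-K_kx_i+w_k$. It realizes $w$, and its analysis is routine.

**Proposition 4.1.** If $G(w)\ne0$, the gap of the affine profile is bounded away from zero. If $G(w)=0$ and $\alpha,\beta>0$, the gap is $O(N^{-1}+\epsilon_N^2)$.

*Proof.* Let $w'$ be obtained from $w$ by replacing $w_k$ with $w_k-sG_k(w)$. By (5), switching to the affine profile of $w'$ changes $J_k$ by $\Pi_k^N(w')-\Pi_k^N(w)$. If $G_k(w)\neq0$ and $s>0$ is small, this has a negative limit.

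Now let $G(w)=0$ and $\alpha,\beta>0$. The affine profile has $\hat J_k\le C/N$. A $k$-deviation has $h_l=0$ for $l\ne k$, so
$$\hat J_k\ge-C\epsilon_N(\mathbb EV)^{1/2}+c_0\mathbb EV-C/N\ge-C(\epsilon_N^2+1/N).\qquad∎$$

Take expectations in the adjoint equations of [7, Sections 3.2 and 4.1], treating the two coalitions symmetrically. With the tracking errors $e_l=m_l-\Gamma_l\,\pi\cdot m$, the CC becomes
$$\begin{aligned}\dot m_k&=A_km_k+F_k\,\pi\cdot m+\nu_k,\qquad R_k\nu_k=-p_{kk},\qquad m(0)=\xi,\\ -\dot p_{kl}&=A_lp_{kl}+c_{kl}Q_le_l+\sum_r\pi_r(F_rp_{kr}-c_{kr}\Gamma_rQ_re_r),\qquad p_{kl}(T)=0.\end{aligned}\tag{8}$$
Here $p_{1l}$ is the sum $\mathbb Ep_k^{(l)*}+p^{(l)*}$ in the notation of [7].

Let $\ell_l(\nu)$ be $\mathcal L_l$ expressed through the mean control $\nu=w-Km$. Then (8) says that
$$\nabla_{\nu_k}\sum_lc_{kl}\ell_l=0,\qquad k=1,2.$$
For a solution of (8), call $w^\circ=\nu+Km$ the *CC target*. It is regular, and its affine profile is the feedback that solves the auxiliary problems of [7].

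**Proposition 4.2.** If $\alpha\beta=1$ or $e_1\equiv e_2\equiv0$, then $G(w^\circ)=0$. Otherwise $G(w^\circ)(t)\ne0$ for all $t<T$ sufficiently close to $T$.

*Proof.* Changing $w_1$ by $g$, with $w_2$ fixed, changes $\nu_2$ by $-K_2\mathcal S_{21}g$. By (8), the change in $\nu_1$ has no first-order effect on $\Pi_1$. Also $\nabla_{\nu_2}\ell_2=-\beta\nabla_{\nu_2}\ell_1$. Therefore
$$G_1(w^\circ)=-(1-\alpha\beta)\,\mathcal S_{21}^*\big(K_2\nabla_{\nu_2}\ell_1\big),\qquad \nabla_{\nu_2}\ell_1(t)=\pi_1Q_1\int_t^Tg_0(s-t)e_1(s)\,ds,$$
where $g_0$ is the impulse response from $\nu_2$ to $e_1$. The symmetric formula holds for $G_2$, and the first claim follows.

For the second claim, suppose that $e_1\not\equiv0$. Both $e_1$ and $g_0$ are analytic. We have $g_0(0)=-\Gamma_1\pi_2$, and $g_0'(0)=F_1\pi_2$ when $\Gamma_1=0$, so $g_0\not\equiv0$. The kernel of $\mathcal S_{21}$ is $F_2\pi_1(s-t)+O((s-t)^2)$. Thus every factor in the formula has a constant nonzero sign on a sufficiently short open terminal interval. ∎

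In particular, the second case occurs whenever $\alpha\beta\ne1$ and $\xi_k\ne\Gamma_k\,\pi\cdot\xi$ for some $k$.

### 4.2 Audit design

Let $\alpha,\beta>0$, and let $w$ be regular. We add a rare audit to the affine profile. During an audit, the members of one coalition pool their estimates of the other coalition's gain by signalling through $x^{(N)}$. They then waste control energy, which also costs the other coalition.

**Scores.** With $z=\pi^N\cdot m^N[w]$ and $n_0=\pi^N\cdot n$, equation (4) gives
$$x^{(N)}-z=\mathcal Z_1h_1+\mathcal Z_2h_2+n_0 .$$
The Volterra operator $\mathcal Z_k$ has a smooth kernel equal to $\pi_k^N$ on the diagonal.

The function $G_k^N(w)$ is $\pi_k^NR_k(w_k-K_km^N_k)$ plus a component of $(\mathcal S^N)^*$ applied to a smooth function. It is therefore smooth and vanishes at $T$. Consequently the equation
$$\mathcal Z_k^*\psi_k=-G_k^N(w)$$
is equivalent to its derivative, which is a Volterra equation of the second kind. It has a smooth solution with $\|\psi_k\|\le C$.

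From its own state and control, agent $j\in\mathcal I_l$ can compute
$$Y_j(t)=\int_0^t(x^{(N)}-z)\,ds+\frac{\sigma_l}{F_l}W_j(t).$$
Put $t_r=T-(3-r)/N$ for $r=0,1,2$. The agent's *score* is $S_j=\int_0^{t_0}\psi_k\,dY_j$, where $k\ne l$. All integrands against $Y_j$ are piecewise smooth, so these integrals are defined pathwise.

**Messages.** Choose a leader in each coalition, and divide $[t_1,t_2]$ into $N+2$ consecutive slots $I_s$. The first two are the leaders' call slots. Each agent then has one report slot.

The owner of $I_s$ *sends* a number $a_s$ by adding $\Lambda a_s1_{I_s}$ to its control. This changes $x^{(N)}$ by $\Lambda a_sr_s$, where $r_s$ vanishes before $I_s$ but is not identically zero on $I_s$. By this triangular structure, there are piecewise smooth $\chi_s$, supported in $[0,\sup I_s]$ and independent of $\Lambda$, with $\langle\chi_s,r_{s'}\rangle=\delta_{ss'}$. At the end of $I_s$, agent $j$ *hears* the number $\Lambda^{-1}\int\chi_s\,dY_j$.

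**Rules.** The amplitude $\Lambda$ will be chosen large after $N$ is fixed. Put $p=\Lambda^{-3}$, $\vartheta=\Lambda^{-24}$ and $\kappa=2/c_0$. Each coalition $l$ proceeds as follows.

**Step 1.** The leader computes $(F_l/\sigma_l)\vartheta^{-1/2}(Y_j(t_0+\vartheta)-Y_j(t_0))$ from its own observation. If this exceeds the upper $p$-quantile of the standard normal law, it *calls* by sending $1$ in its call slot. Otherwise it sends $0$. Let $\mathcal C_l$ be the event that it calls.

**Step 2.** In its report slot, agent $j\in\mathcal I_l$ sends $S_j$ if it heard more than $1/2$ in its leader's call slot. Otherwise it sends $0$.

**Step 3.** An agent raises an *alarm* if, in one of its own slots, the numbers heard and sent differ by more than $2/N$. Its *fine* $f_j$ is $|S_j|+\Lambda$ after an alarm and zero otherwise. A leader that has called adds to its fine the positive part of the average of the reports it heard from $\mathcal I_l$.

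**Step 4.** On $[T-\vartheta,T]$, agent $j$ adds $(\kappa Nf_j/(p\vartheta))^{1/2}$ to its control.

Each of the finitely many stages preserves linear growth, so these rules define an own-state profile. The alarms are needed because a deviating coalition could otherwise overwrite the messages.

**Proposition 4.3.** Let $\alpha,\beta>0$ and let $w$ be regular. For sufficiently large $\Lambda=\Lambda(N)$, the audit profiles realize $w$ and have gap $O(N^{-1/2})$.

*Proof.* Write $f^l=\sum_{j\in\mathcal I_l}f_j$. Let $\mathcal G$ be the event that, for all $s$, $l$ and $j\in\mathcal I_l$,
$$\Big|\frac{\sigma_l}{F_l}\int\chi_s\,dW_j\Big|\le\frac\Lambda N,\qquad|\langle\chi_s,n_0\rangle|\le\frac\Lambda N,\qquad|S_j-\bar S_l|\le\Lambda .$$
These conditions involve only fixed Gaussian functionals of $W$. Hence $\mathcal G^c$ has probability at most $C_Ne^{-c_N\Lambda^2}$ in every play. On $\mathcal G$, the numbers heard by any two agents in a slot differ by at most $2/N$.

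*Deviations.* Let coalition $k$ deviate, and let $l\ne k$. Since $h_l=0$ before $t_0$,
$$-\langle G_k^N(w),\mathbb Eh_k\rangle=\mathbb E\bar S_l+\int_{t_0}^T\psi_k\,\mathcal Z_k\mathbb Eh_k\,dt .$$
The interval $[t_0,T]$ has length $3/N$, and $\nabla\Pi_k^N(w)$ is bounded. So the last integral and $\langle\nabla_{w_l}\Pi_k^N(w),\mathbb Eh_l\rangle$ are both at most $C(\mathbb EV/N)^{1/2}$ in absolute value. By (5) and (6),
$$\hat J_k\ge-\mathbb E\bar S_l+\tfrac12c_0\mathbb EV-C/N.\tag{9}$$

We claim that $\hat J_k\ge-C/N$. Since $\mathbb E\bar S_l\le C(\mathbb EV)^{1/2}$, we may assume that $\mathbb EV\le C$. Then $\mathbb E\sup_t|x^{(N)}-z|^2$ and $\mathbb E\bar S_l^2$ are bounded.

The statistic in Step 1 is a standard normal variable independent of $\mathcal F_{t_0}$, plus an error with second moment at most $C\vartheta$. Split according to whether the absolute error exceeds $\vartheta^{1/3}$. It follows that, outside a set of probability $C\vartheta^{1/3}$, the event $\mathcal C_l$ agrees with an event of probability $p$ independent of $\mathcal F_{t_0}$. Thus every $\mathcal F_{t_0}$-measurable $U$ satisfies
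$$\big|\mathbb E[U1_{\mathcal C_l}]-p\,\mathbb EU\big|\le C\Lambda^{-4}(\mathbb EU^2)^{1/2}.\tag{10}$$

On $\mathcal G\cap\mathcal C_l$ there are two possibilities.

- Some member of $\mathcal I_l$ raises an alarm. Its fine alone is then at least $\bar S_l^+$.
- No member does. Then all members hear all messages of $\mathcal I_l$ to within $4/N$. Hence they all report, and the leader's fine is at least $\bar S_l^+-4/N$.

By Step 4, $\frac12c_0V\ge f^l/p$. By (10), for $\Lambda$ large we have $\mathbb Ef^l/p\ge\mathbb E\bar S_l^+-5/N$, uniformly over these deviations. The claim now follows from (9).

*No deviation.* On $\mathcal G$, every message is heard to within $2/N$. So there is no alarm, no nonzero report without a call, and $f^l\le(\bar S_l^++2/N)1_{\mathcal C_l}$. Off $\mathcal G$, the fines are bounded by $N\Lambda$ plus a random variable whose moments do not depend on $\Lambda$.

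Estimate (10) holds again, because $h=0$ before $t_1$. Messages contribute at most
$$\Lambda^2\,\mathbb E\big[(1+\max_jS_j^2)1_{\mathcal C_1\cup\mathcal C_2\cup\mathcal G^c}\big]\le C_N/\Lambda$$
to $\mathbb EV$. Each $\bar S_l$ is now a centered Gaussian variable with variance $O(1/N)$. For large $\Lambda$ we obtain
$$\mathbb EV\le\kappa\sum_l\mathbb E\bar S_l^++C/N\le CN^{-1/2}.$$
In particular, the profiles realize $w$. Since $h$ is supported in $[t_0,T]$, (5) and (6) give $\hat J_k\le CN^{-1/2}$. Together with the claim, this bounds the gap. ∎

## 5 Performance analysis

The lower bound has three steps. We first express deviations as bounded changes of probability. We then show that rare events contribute little to the cost of an approximate equilibrium. Finally, one coalition shifts its mean by order $N^{-1/2}$, which its own noise conceals.

**Lemma 5.1.** Let $\alpha,\beta>0$ and fix an energy bound. If $\eta$ is sufficiently small, the target of Lemma 3.3 satisfies
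$$\|w\|\le C,\qquad \|G^N(w)\|\le C\big(\sqrt N\,\eta+\eta^{1/4}\big).$$

*Proof.* The energy bound gives $\mathbb E\|\bar v\|^2\le C$. By (7), $\|\bar v-w\|\le1$ with probability at least $1/2$. Hence $\|w\|\le C$ and $\|\nabla\Pi_k^N(w)\|\le C$.

Put $B=\{\|h\|>1\}$, $p=\mathbb P(B)\le C\eta$ and $X=\mathbb E[\|h\|^21_B]$. Lemmas 3.1–3.3 give
$$\mathbb E\|h\|\le C(\eta+\sqrt{\eta X}),\qquad\mathbb E\Psi_k\le C(\eta+X).\tag{11}$$

*Step 1: bounded changes of probability.* Let $L$ be a martingale with values in $[\frac12,\frac32]$ such that $L_0=1$ and $dL=L\sum_{i\in\mathcal I_k}\theta_i\,dW_i$. Under $\mathbb P'=L_T\mathbb P$, the same state process is a $k$-deviation, with controls $u_i+\sigma_k\theta_i$ for $i\in\mathcal I_k$. Since $L\le2L^2$,
$$\mathbb E'\sum_i\|\theta_i\|^2\le2\mathbb E(L_T-1)^2\le\tfrac12.\tag{12}$$

The quantity $\Psi_k^{1/2}$ is a seminorm of $y$ and the differences $v_i-w_l$. The deviation leaves $y$ unchanged as a random variable and adds $\sigma_k\theta_i$ to $v_i$. Its value $\Psi_k'$ therefore satisfies
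$$\mathbb E'\Psi_k'\le\mathbb E[L_T\Psi_k]+C(\mathbb E\Psi_k/N)^{1/2}+C/N .$$
Apply (5) to both plays, and use (11) and $J_k'-J_k\ge-\eta$. This gives
$$0\le\sigma_k\langle G_k^N(w),\mathbb E'\bar\theta\rangle+\mathbb E[(L_T-1)\Psi_k]+C(\eta+\sqrt{\eta X}).\tag{13}$$

*Step 2: rare events.* We show that
$$X\le C(\eta+\eta^{1/4}N^{-1/2}).\tag{14}$$
We may assume $p>0$. Put $q=\sqrt{2p}<1$. By martingale representation,
$$\mathbb P(B\mid\mathcal F_t)+p=q^2\,\mathcal E^1_t\,\mathcal E^2_t,$$
where $\mathcal E^k$ is the stochastic exponential of an integral against $(W_i)_{i\in\mathcal I_k}$.

Let $U^k$ be $q\mathcal E^k$ stopped on reaching $1$. It is a martingale with values in $[0,1]$ and mean $q$. On $B$, the product $(q\mathcal E_T^1)(q\mathcal E_T^2)$ exceeds $1$. So on $B$ we have $U_T^k=1$ for at least one $k$.

Use (13) with $L=1+(q-U^k)/2$. Here $\mathbb E(L_T-1)^2\le q/4$, so (12) gives $\|\mathbb E'\bar\theta\|\le C\sqrt{q/N}$. Thus
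$$\mathbb E[U_T^k\Psi_k]\le C\big(\sqrt{q/N}+qX+\eta+\sqrt{\eta X}\big).$$
By (6), the sum of the two left sides is at least $\mathbb E[1_B\min_k\Psi_k]\ge cX-C/N$. Since $q\le C\sqrt\eta$, the terms containing $X$ on the right can be absorbed when $\eta$ is small. This proves (14).

*Step 3: a concealed shift.* Suppose that $G_k^N(w)\ne0$, and put
$$g=\frac{G_k^N(w)}{\|G_k^N(w)\|},\qquad \Xi=\sqrt{N_k}\int_0^Tg\,d\bar W_k,\qquad L_T=1-\tfrac12\operatorname{sgn}\Xi .$$
The variable $\Xi$ is standard normal, and the martingale generated by $L_T$ has the form required in Step 1. Moreover,
$$\langle g,\mathbb E'\bar\theta\rangle=N_k^{-1/2}\mathbb E[L_T\Xi]=-\tfrac12N_k^{-1/2}\mathbb E|\Xi| .$$
By (11) and (13), $N^{-1/2}\|G_k^N(w)\|\le C(\eta+X)$. Now apply (14). ∎

We can now state the main results.

**Theorem 5.1.** Assume (H1)–(H2) and $\alpha,\beta>0$, and let $w$ be a target.

(i) Every sequence of own-state profiles realizing $w$ satisfies
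$$\liminf_{N\to\infty}\sqrt N\operatorname{gap}(\phi^N)\ge c\,\|G(w)\|,$$
where $c>0$ depends only on the data and the energy bound.

(ii) If $w$ is regular, some sequence realizing $w$ has gap $O(N^{-1/2})$.

(iii) If $G(w)=0$, some sequence realizing $w$ has gap $O(N^{-1}+\epsilon_N^2)$.

*Proof.* Parts (ii) and (iii) follow from Propositions 4.3 and 4.1.

For (i), we may pass to a subsequence along which $\sqrt N\operatorname{gap}(\phi^N)$ converges to its lower limit, assumed finite. The targets $w^N$ from Lemma 3.3 are bounded. By (4) and (7), $\|\bar x-m^N[w^N]\|\to0$ in probability, and hence $m[w^N]\to m[w]$. Since $\mathcal S$ is injective, $w^N\to w$ weakly. Therefore $G^N(w^N)\to G(w)$ weakly. Lemma 5.1 and weak lower semicontinuity of the norm finish the proof. ∎

**Theorem 5.2.** Assume (H1)–(H2), $\alpha,\beta<0$ and $\alpha\beta<1$. There is $t_*<T$, depending only on the data, with the following property. If $G(w)$ is not almost everywhere zero on $[t_*,T]$, then every sequence realizing $w$ satisfies $\liminf_N\operatorname{gap}(\phi^N)>0$.

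The proof is in Appendix B. Combining the two theorems with Proposition 4.2 gives the following.

**Corollary 5.1.** Assume (H1)–(H2) and $\alpha\beta\ne1$. Let $w^\circ$ be a CC target with $(e_1,e_2)\not\equiv0$.

(i) If $\alpha,\beta>0$, then $w^\circ$ can be realized with gap $O(N^{-1/2})$, and every realizing sequence has $\liminf_N\sqrt N\operatorname{gap}(\phi^N)>0$.

(ii) If $\alpha,\beta<0$ and $\alpha\beta<1$, every realizing sequence has $\liminf_N\operatorname{gap}(\phi^N)>0$.

For positive weights, Theorem 5.1(iii) suggests replacing the CC by the equation $G=0$. The next example, verified in Appendix C, shows that this can be impossible.

**Proposition 5.1.** Take $A_k=0$, $Q_k=R_k=\sigma_k=\xi_k=1$, $\Gamma_k=5/4$, $N_1=N_2$, $\alpha=\beta=1/3$ and $F_k=F$. For each sufficiently small $F>0$ there is a horizon $T$ with the following properties.

(i) The CC (8) is uniquely solvable on every horizon up to and including $T$.

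(ii) On horizon $T$, every bounded-energy sequence of own-state profiles has $\liminf_N\sqrt N\operatorname{gap}(\phi^N)>0$, and some such sequence has gap $O(N^{-1/2})$.

**Remark 5.1.** Theorem 5.1(ii) includes the pure team $\alpha=\beta=1$, where regular targets can be arbitrarily inefficient. Under own-state feedback, a two-coalition Nash error $O(N^{-1/2})$ therefore does not by itself imply near-optimality.

## 6 Conclusion

For the scalar game-team with positive weights, own-state feedback, bounded energy and centralized deviations, $N^{-1/2}$ is an exact threshold. Every regular target can be realized at this rate, and a faster rate requires $G=0$. The CC of [7] satisfies that equation only when $\alpha\beta=1$ or its tracking errors vanish. For negative weights with $\alpha\beta<1$, a CC mean field with a nonzero tracking error cannot be realized with vanishing gap.

The audit uses very large controls on rare events, so its role is to establish sharpness and it is not a practical design. We have not determined the optimal rates under bounded gains, under decentralized deviations, or for the remaining values of the weights.

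## Appendix A: Proof of Lemma 3.3

By Lemma 3.2, $\mathbb E(D_1+D_2)\le C\eta$. For $\delta\in(0,\frac12]$, to be fixed below, put
$$\rho(t)=\inf_w\mathbb E\big[\|\bar v-w\|_t\wedge\delta\big].$$
Then $\rho(0)=0$, and $0\le\rho(t')-\rho(t)\le\mathbb E\|\bar v1_{(t,t']}\|$ for $t'>t$. So $\rho$ is continuous. Until $\delta$ is fixed, constants do not depend on $\delta$, $t$ or $w$.

Fix $t$ and $w$, and set
$$a=\mathbb E[\|h\|_t\wedge\delta],\qquad\tau=t\wedge\inf\{s:\|h\|_s\ge\delta\}.$$
Then $\mathbb E\|h\|_\tau^2\le\delta a$ and $\mathbb P(\tau<t)\le a/\delta$.

Let $\mathbb P'$ be the law obtained by replacing $x^{(N)}$ with $z$ in (3) after time $\tau$. It agrees with $\mathbb P$ on $\mathcal F_\tau$. Write $\mathbb Q=\mathbb Q^w$. By (4),
$$H:=H(\mathbb P'|\mathbb Q)\le CN\,\mathbb E\|x^{(N)}-z\|_\tau^2\le CN(\delta a+\eta).$$

*Truncation.* For $i\in\mathcal I_k$, let
$$\tau_i=t\wedge\inf\{s:\|v_i-w_k\|_s\ge2\delta\},\qquad\zeta_i=(v_i-w_k)1_{[0,\tau_i]}.$$
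Each $\zeta_i$ depends only on $x_i$, and $\|\zeta_i\|\le2\delta\le1$. Splitting according to whether $\tau<t$ gives
$$\frac1N\sum_i\mathbb E'\|\zeta_i\|^2\le4\delta^2\,\mathbb P(\tau<t)+\mathbb E\|h\|_\tau^2+\mathbb E(D_1+D_2)\le C(\delta a+\eta).$$
Apply (2) to $f=-\sum_i\|\zeta_i\|^2$. Independence and the inequality $e^{-r}\le1-r/2$ on $[0,1]$ yield
$$\frac1N\sum_i\mathbb E_{\mathbb Q}\|\zeta_i\|^2\le C(\delta a+\eta).\tag{15}$$

*The truncated averages.* On a Hilbert space, the function $\varphi(y)=\exp\sqrt{1+\|y\|^2}$ has Hessian norm at most $2\varphi(y)$. For a centered random vector $d$ with $\|d\|\le2$, Taylor's formula gives
$$\mathbb E\varphi(y+d)\le\varphi(y)\big(1+e^2\mathbb E\|d\|^2\big).$$
By iteration,
$$\log\mathbb E_{\mathbb Q}\exp\Big\|\sum_{i\in\mathcal I_k}(\zeta_i-\mathbb E_{\mathbb Q}\zeta_i)\Big\|\le1+e^2\sum_i\mathbb E_{\mathbb Q}\|\zeta_i\|^2 .$$
Put $b=\mathbb E_{\mathbb Q}\bar\zeta$. By (2) and (15), $\mathbb E'\|\bar\zeta-b\|\le C(\delta a+\eta)$.

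*The discarded parts.* If $\tau_i<\tau$, then $\|v_i-w_k\|_\tau\ge2\delta$, while $\|h_k\|_\tau\le\delta$. Hence $\|v_i-\bar v_k\|_\tau\ge\frac12\|v_i-w_k\|_\tau\ge\delta$, and
$$\|v_i-w_k-\zeta_i\|_\tau\le\frac2\delta\|v_i-\bar v_k\|^2 .$$
If $\tau_i\ge\tau$, the left side is zero. Combining these estimates gives a constant $C_0\ge1$ such that
$$\mathbb E\|h-b\|_\tau\le C_0(\delta a+\eta/\delta),\qquad\|b\|^2\le C_0(\delta a+\eta).$$

*Continuation in time.* Fix $\delta=1/(4C_0)$ and $a_0=\delta/(8C_0)$. If $a\le a_0$ and $\eta\le\delta a_0$, then $\|b\|\le\delta/2$. On $\{\tau<t\}$ we then have $\|h-b\|_\tau\ge\delta/2$. Hence in all cases $\|h-b\|_t\wedge\delta\le2\|h-b\|_\tau$.

Using $w+b$ in the definition of $\rho$ gives $\rho(t)\le a/2+2C_0\eta/\delta$. Letting $a$ decrease to $\rho(t)$, we obtain
$$\rho(t)<a_0\quad\Longrightarrow\quad\rho(t)\le4C_0\eta/\delta .$$
For small $\eta$, the right side is less than $a_0$. By continuity, $\rho(T)\le4C_0\eta/\delta$.

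Take $t=T$ and a target with $a\le\rho(T)+\eta$. This gives the first bound in (7), and (15) gives the second. If $\eta$ is not small, both bounds are trivial. ∎

## Appendix B: Proof of Theorem 5.2

Suppose that $\eta\to0$ along a subsequence. In the estimates below, $w$ denotes the target given by Lemma 3.3. It is bounded, as in Lemma 5.1.

A plus sign restricts time integrals to $[t_*,T]$. Put $\omega=\|h\|_{t_*}^2+\sup_t|n|^2$. In any play, (4) gives $\|y\|_+^2\le C(T-t_*)(V^++\omega)$, and hence
$$\big|\Phi_l^+-\tfrac12R_lV_l^+\big|\le C\sqrt{T-t_*}\,(V^++\omega).$$
Since $\alpha\beta<1$, there are $\mu_1,\mu_2>0$ with $\mu_1+\beta\mu_2>0$ and $\alpha\mu_1+\mu_2>0$. Fix $t_*$ so close to $T$ that
$$\sum_k\mu_k\Psi_k^+\ge cV^+-C\omega,\qquad\Psi_k^+\le CV_k^+-cV_l^++C\omega\quad(l\ne k).\tag{16}$$

Let $\Omega_0=\{\|h\|_{t_*}<1\}$, and define
$$\Delta_k=\mathbb E\big[1_{\Omega_0}\big(\langle\nabla\Pi_k^N(w),h\rangle_++\Psi_k^+\big)\big].$$
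By (7), $\mathbb P(\Omega_0^c)+\mathbb E[1_{\Omega_0}\omega]\le C\eta$. We shall use the elementary inequality
$$Cr-cr^2\le C'(r\wedge1)-\tfrac12cr^2,\qquad r\ge0.\tag{17}$$
With $r=\|h\|_+$, (7), (16) and (17) give $\sum_k\mu_k\Delta_k\ge-C\eta$.

Let coalition $k$ follow $\phi$, except that on $\Omega_0$ it uses $v_i=w_k+g$ after $t_*$. Here $g=-sG_k^N(w)1_{[t_*,T]}$ with $0<s\le1$. The two plays have the same law before $t_*$ and on $\Omega_0^c$. So (5) gives $J_k'-J_k=\Delta_k'-\Delta_k$.

For $j\in\mathcal I_l$, $l\neq k$, put $r_j=\|v_j-w_l\|_+$, and let $f=N^{-1}\sum_{j\in\mathcal I_l}(r_j\wedge1)$. By (16) and (17),
$$\Delta_k'\le\langle G_k^N(w),g\rangle+C\|g\|^2+C\eta+C\,\mathbb E'[1_{\Omega_0}f]-c\,\mathbb E'[1_{\Omega_0}V_l^+].\tag{18}$$

To estimate the term containing $f$, let $\tau=T$ on $\Omega_0$. Off $\Omega_0$, let $\tau$ be the first time $t$ at which $\|h\|_t=1$. Starting from the deviation, define two laws by replacing $x^{(N)}$ with $z$ in the drift of coalition $l$. Under $\mathbb P''$ the replacement is made after $\tau$, and under $\mathbb Q''$ it is made throughout.

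The law $\mathbb P''$ agrees with the deviation on $\mathcal F_\tau$. Under $\mathbb Q''$, the states of $\mathcal I_l$ have their product law from $\mathbb Q^w$. By (4),
$$H(\mathbb P''|\mathbb Q'')\le CN\big(\eta+\|g\|^2+\mathbb E'[1_{\Omega_0}V_l^+]\big).$$
Apply (2) to $\lambda Nf$, where $\lambda>0$. Using $e^{\lambda r}\le1+e^\lambda r$ on $[0,1]$ and the second bound in (7), we get
$$\mathbb E'[1_{\Omega_0}f]\le\mathbb E''f\le\frac C\lambda\big(\eta+\|g\|^2+\mathbb E'[1_{\Omega_0}V_l^+]+e^\lambda\sqrt\eta\big).$$
Choose a constant $\lambda$ so large that the last term of (18) absorbs the term with $V_l^+$. Then choose $s$ small. This yields $\Delta_k'\le-c\|G_k^N(w)\|_+^2+C\sqrt\eta$.

Summing the inequalities $\Delta_k'-\Delta_k\ge-\eta$ with weights $\mu_k$ gives $\|G^N(w)\|_+^2\le C\sqrt\eta$. As in Theorem 5.1, these targets converge weakly to the realized target. At that target $G$ therefore vanishes on $[t_*,T]$, a contradiction. ∎

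## Appendix C: Proof of Proposition 5.1

Use reversed time $s=T-t$, so that $K_k=\tanh s$. Consider symmetric solutions $m_1=m_2=m$. Let $p$ and $q$ be a coalition's normalized costates for its own mean and for the other mean. The first-order conditions give $\nu_k=-p$ and
$$\begin{aligned}m'&=p-Fm,\\ p'&=-\tfrac1{24}m+\tfrac F2(p+q),\\ q'&=\tfrac18m+\tfrac F2(p+q)-\iota\,(q-\tfrac13p)\tanh s,\end{aligned}\qquad p(0)=q(0)=0 .$$
Here $\iota=0$ corresponds to the CC and $\iota=1$ to $G=0$. The last term arises from differentiating the opponent's feedback $w_l-K_lm_l$ in the dynamics and in the cost.

Let $m^\iota$ be the solution with $m^\iota(0)=1$. The boundary condition $m(T)=1$ can be met if and only if $m^\iota(T)\ne0$, and the symmetric solution is then unique.

At $F=0$, both solutions are $\cos\lambda s$ with $\lambda^2=1/24$. Their first zero $s_0$ is simple, and $p$ does not depend on $\iota$. The functions $r^\iota=q^\iota-p/3$ satisfy
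$$(r^\iota)'=\tfrac5{36}\cos\lambda s-\iota\,r^\iota\tanh s,\qquad r^\iota(0)=0 .$$
Hence $r^1<r^0$ on $(0,s_0]$.

The function $d=\partial_F(m^1-m^0)|_{F=0}$ solves $d''+\lambda^2d=\frac12(r^1-r^0)$ with zero initial data. Therefore
$$d(s_0)=\frac1{2\lambda}\int_0^{s_0}\sin\big(\lambda(s_0-s)\big)\,(r^1-r^0)\,ds<0 .$$
By the implicit function theorem, the first zeros $T_\iota(F)$ of $m^\iota$ satisfy
$$T_1(F)-T_0(F)=F\,d(s_0)/\lambda+o(F)<0$$
for small $F>0$. Take $T=T_1(F)$.

The symmetric part of (8) is then uniquely solvable on every horizon up to $T$. At $F=0$, the antisymmetric part reduces to $m''=\frac7{12}m$, whose solution with $m(0)=1$ and $m'(0)=0$ has no zeros. By continuity, that part is also uniquely solvable on these horizons for small $F$. This proves (i).

On horizon $T$, the map $G$ has no symmetric zero. Its zero set is affine and invariant under exchanging the coalitions, so it is empty. The linear part of $G$ is $\operatorname{diag}(\pi_kR_k)$ plus a compact operator, and hence has closed range. It follows that $\inf_w\|G(w)\|>0$. Lemma 5.1 now gives the lower bound in (ii), and Proposition 4.3 gives the upper bound. ∎
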